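# Limits to Scaling-up Empirical Risk Minimization: Exact Term Budgets for Incomplete $U$-statistics under Matrix Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon, Bellet and Colin showed that, over a VC class of kernels, an empirical risk in the form of a $U$-statistic can be replaced by an average of $O(n)$ random terms at no cost in the learning rate. A complete $U$-statistic on a subsample, with as many terms, is far less accurate. This article determines how far that principle extends to bilinear similarity learning in arbitrary dimension, over the unit ball of any unitarily invariant matrix norm. There the complete $U$-statistic always learns at rate $n^{-1/2}$. For every sample size and every number of terms, we find up to universal constants the worst-case excess risk of uniform sampling, of the best data-independent sampling scheme, and of the best adaptive algorithm. A budget of $O(n)$ terms can preserve the rate if and only if the ball is bounded in Frobenius norm. For the Schatten $p$-norm with $p\ge2$, empirical minimization needs $n^{2-2/p}$ terms under the best scheme, while $n^{2p/(p+2)}$ terms are necessary for any algorithm and sufficient for stochastic gradient descent. For the spectral norm, in every degree $d\ge2$, the original comparison is reversed: the incomplete $U$-statistic with $O(n)$ terms yields no consistency guarantee, and subsampling is minimax optimal.

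## 1 Introduction

When a loss involves $d$ observations at a time, the natural risk estimate is a $U$-statistic with about $n^d$ terms. Two economies are available. One may discard observations and keep all tuples of those that remain, or keep all observations and draw tuples at random, which gives the *incomplete $U$-statistic* of Blom (1976). Clémençon, Bellet and Colin (2015), referred to below as CBC, compared the two for *Empirical Risk Minimization* (ERM). With $O(n)$ terms and a class of fixed VC dimension, their rate bounds are $n^{-1/(2d)}$ for the first and $n^{-1/2}$ for the second, up to logarithms. They also recommended sampling tuples within *stochastic gradient descent* (SGD), an idea pursued in Papa et al. (2015). Other schemes are studied by Kong and Zheng (2021) for a single kernel and by Davy et al. (2026) for pairwise losses.

Similarity models often have more parameters than there are observations, and their complexity is then controlled by a matrix norm, see Cao et al. (2016). It is natural to ask whether $O(n)$ terms still suffice whenever the complete $U$-statistic learns at rate $n^{-1/2}$. There is reason for doubt. Complete $U$-processes can be bounded one variable at a time (Livni and Mansour, 2019), and this argument has no counterpart for independent tuples. In the closest earlier example we know, Holzman et al. (2026) observe that the indicators of permutation graphs can be estimated uniformly under product distributions, but not by the empirical mean of independent pairs. That example concerns the uniform deviation of one estimator. It does not say whether empirical minimizers fail, whether a better choice of terms would help, or how many terms an arbitrary algorithm needs.

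The purpose of this article is to answer these three questions for bilinear similarities with convex Lipschitz losses. The answers depend on the norm only through $R(k)$, the largest Frobenius norm of a matrix of rank at most $k$ in its unit ball. With $B$ terms, the worst-case excess risks are of order

$$
\underbrace{\frac1{\sqrt n}+\frac{R(n\wedge B)}{\sqrt B}}_{\text{ERM, uniform sampling}},\qquad
\underbrace{\min_{1\le m\le n}\Big\{\frac1{\sqrt m}+\frac{R(m)}{\sqrt B}\Big\}}_{\text{ERM, best scheme}},\qquad
\underbrace{\frac1{\sqrt n}+\frac{R(\sqrt B)}{\sqrt B}}_{\text{best algorithm}} .
$$

The last rate is attained by SGD. That SGD can outperform ERM in convex problems is known from Shalev-Shwartz et al. (2010) and Feldman (2016). Here the gap appears for losses of a single linear form, it persists under every data-independent sampling scheme, and its order is determined exactly.

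Section 2 describes the model and treats the complete $U$-statistic. Section 3 gives the rates for sampling schemes and for general algorithms, and then turns to higher degrees. Section 4 deals with SGD, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background and Preliminaries

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle G,A\rangle={\rm tr}(GA^\top)$, $a\wedge b=\min(a,b)$ and $[n]=\{1,\dots,n\}$. The symbol $\asymp$ denotes equality up to universal positive factors, which depend neither on the dimension nor on the norm.

### 2.1 Similarity Learning under a Norm Constraint

Fix a norm on finitely supported real sequences that is invariant under permutations and sign changes and gives $(1,0,\dots)$ length one. Applying it to singular values defines a *unitarily invariant norm* $\|A\|$ on real matrices of every size. It satisfies (Bhatia, 1997, Chapter IV)

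$$\|A\|_{\rm op}\le\|A\|,\qquad \|UAV\|\le\|U\|_{\rm op}\|A\|\,\|V\|_{\rm op}.\tag{1}$$

**Definition 1** (Learning problem). A *problem* consists of:

- independent random variables $Z$ and $Z'$;
- feature maps $x(z)$ and $y(z')$ with values in the Euclidean unit ball of $\mathbb R^q$, for some finite $q$;
- a loss $\ell(z,z';t)$ that is convex and $1$-Lipschitz in $t\in\mathbb R$, with $\ell(z,z';0)=0$.

A matrix in $\mathcal A=\{A\in\mathbb R^{q\times q}:\|A\|\le1\}$ has kernel, risk and excess risk

$$H_A(z,z')=\ell\big(z,z';x(z)^\top A\,y(z')\big),\qquad L(A)=\mathbb E H_A(Z,Z'),\qquad \mathcal E(A)=L(A)-\min_{\mathcal A}L .$$

The condition at $t=0$ is a normalization and does not affect excess risks. The data are two independent i.i.d. samples $Z_1,\dots,Z_n$ and $Z_1',\dots,Z_n'$, with features $x_i$ and $y_j$. The complete empirical risk

$$L_n(A)=\frac1{n^2}\sum_{i,j}H_A(Z_i,Z'_j)$$

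is a two-sample $U$-statistic of degrees $(1,1)$.

**Definition 2** (Rank profile). For $t>0$, let
$$R(t)=\max\{\|A\|_F:\ \|A\|\le1,\ {\rm rank}\,A\le\lceil t\rceil\},$$
where $A$ may have any size.

The function $R$ is nondecreasing. For integers $j\ge1$, matrices $A\in\mathcal A$ and matrices $G$ of rank at most $k$,

$$1\le R(t)\le\sqrt{\lceil t\rceil},\qquad R(jt)\le\sqrt j\,R(t),\qquad |\langle G,A\rangle|\le R(k)\|G\|_F.\tag{2}$$

The second bound follows by splitting the singular values into $j$ groups. For the third, let $P$ be the orthogonal projection onto the range of $G$. Then $\langle G,A\rangle=\langle G,PA\rangle$, and $PA\in\mathcal A$ has rank at most $k$.

### 2.2 Motivating Examples

In retrieval, $z$ is a query, $z'$ is a document, and $S(z,z')\in\{-1,1\}$ records relevance. Bilinear scores are a standard model, see Chechik et al. (2010). The hinge loss corresponds to $\ell=(1-S(z,z')t)_+-1$, and each term of the empirical risk costs one relevance judgment.

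For the Schatten $p$-norm, which is the $\ell_p$ norm of the singular values,

$$R(k)=k^{\max(0,\,1/2-1/p)}.$$

Thus $R\equiv1$ for the trace and Frobenius norms, while $R(k)=\sqrt k$ for the spectral norm. The spectral ball consists exactly of the scores $\langle Ux,Vy\rangle$ built from two non-expansive linear embeddings of any width.

### 2.3 Empirical Minimization of the Complete $U$-Statistic

Let $w=(w_{ij})$ be an $n\times n$ array of nonnegative weights with sum one. Denote its row sums by $r_i$ and its column sums by $r'_j$, and set

$$L_w(A)=\sum_{i,j}w_{ij}H_A(Z_i,Z'_j).$$

The one-variable-at-a-time argument mentioned in the Introduction gives the following benchmark.

**Proposition 1.** *For every problem and all deterministic weights,*
$$\mathbb E\sup_{\mathcal A}|L_w-L|\le4\sum_i\Big(\sum_jw_{ij}^2\Big)^{1/2}+4\|r\|_2 .$$
*The same quantity bounds the expected excess risk of any minimizer of $L_w$ over $\mathcal A$. For $L_w=L_n$ it equals $8/\sqrt n$.*

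Every norm therefore allows the rate $n^{-1/2}$ when all $n^2$ terms are used.

## 3 Empirical Minimization of Incomplete $U$-Statistics

We first treat ERM under an arbitrary sampling scheme (Section 3.1), then arbitrary algorithms (Section 3.2), and finally higher degrees (Section 3.3).

### 3.1 A Lower Bound for All Sampling Schemes

**Definition 3** (Sampling scheme). A *$B$-term scheme* is a random array of weights $w$ as above, independent of the data, with at most $B$ nonzero entries. Its *spread* is a median of
$$m(w)=\frac{2}{\|r\|_2^2+\|r'\|_2^2}\in[1,\,n\wedge B].$$

The spread is the effective number of observations used in each sample. It equals $m$ for the complete $U$-statistic on subsamples of size $m$. *Uniform sampling*, the main scheme of CBC, averages $B$ pairs drawn with replacement from $[n]^2$, and has spread of order $n\wedge B$.

**Theorem 1** (Cost of spreading the terms). *There is a universal $c>0$ such that the following hold for every norm and all $n,B\ge1$.*

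*(i) For every $B$-term scheme with spread $m$, there is a problem on which every choice of minimizer $\widehat A$ of $L_w$ over $\mathcal A$ satisfies*
$$\mathbb E\,\mathcal E(\widehat A)\ge c\Big(\frac1{\sqrt m}+\frac{R(m)}{\sqrt B}\Big).$$

*(ii) Let $m\in[n]$, and let the scheme average $B$ pairs drawn uniformly with replacement from $[m]^2$. Then, on every problem, every choice of minimizer satisfies*
$$\mathbb E\,\mathcal E(\widehat A)\le\frac8{\sqrt m}+\frac{4R(m\wedge B)}{\sqrt B}.$$

Assertion (i) concerns the excess risk itself, and no tie-breaking rule avoids it. Its first term is the usual cost of using few observations. The second is a cost of using many. When each observation occurs in few pairs, a matrix of small norm can adjust most sampled scores individually. This biases the minimizer in a direction that does matter for the true risk.

In what follows, the *rate* of a procedure is the supremum of its expected excess risk over all problems.

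**Corollary 1.** *For every norm and all $n,B\ge1$:*

*(i) ERM with uniform sampling has rate $\asymp n^{-1/2}+R(n\wedge B)/\sqrt B$.*

*(ii) The best rate of ERM over all $B$-term schemes is $\asymp\min_{m\in[n]}\{m^{-1/2}+R(m)/\sqrt B\}$.*

*(iii) For the spectral norm, ERM with equal weights on the edges of any $D$-regular bipartite graph of observations has rate $\asymp D^{-1/2}$, whatever the number of edges.*

By (i) and (ii), preserving the rate $n^{-1/2}$ by ERM takes order $nR(n)^2$ terms, and no scheme improves on uniform sampling in that respect. Below this budget, it can be much better to discard observations before drawing pairs.

**Remark 1** (Complexity assumptions). These statements do not contradict Theorem 1 of CBC, whose bound grows with the VC dimension. The hard problems are finite-dimensional, but their dimension increases with $n$. Proposition 1 applies to all of them with the same constant, so the loss of accuracy is due to the omitted terms.

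### 3.2 A Lower Bound for All Algorithms

A *$B$-term algorithm* sees the features of all $2n$ observations and makes at most $B$ queries, possibly adaptive and randomized. The query $(i,j)$ returns the whole function $t\mapsto\ell(Z_i,Z'_j;t)$. The output may be any score function $f(x,y)$, bilinear or not, and its risk is compared with $\min_{\mathcal A}L$. This model covers regularized ERM, gradient methods, and schemes that depend on the features or on earlier answers.

**Theorem 2** (Minimax rate). *For every norm and all $n,B\ge1$, the best rate of a $B$-term algorithm is*
$$\asymp\ \frac1{\sqrt n}+\frac{R(\sqrt B)}{\sqrt B}.$$
*It is attained with an output in $\mathcal A$. For algorithms with outputs in $\mathcal A$, the lower bound already holds for the hinge loss of Section 2.2.*

Together with Corollary 1(i), this identifies the range of validity of the principle of CBC within the present family.

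**Corollary 2.** *Some algorithm attains the rate $O(n^{-1/2})$ with $O(n)$ terms if and only if $\sup_kR(k)<\infty$, that is, if and only if $\|\cdot\|_F\le C\|\cdot\|$ for a constant $C$ independent of the dimension. In that case ERM with uniform sampling attains it.*

Table 1 specializes the results to Schatten norms. With $n$ terms, uniform sampling falls behind subsampling as soon as $p>4$. For $2<p<\infty$, the last three rows have three different rate exponents. At $p=4$, for instance, they are $1/4$, $1/3$ and $3/8$.

| Procedure | Rate with $B=n$ terms | Terms needed for rate $n^{-1/2}$ |
|---|---|---|
| ERM, complete statistic on subsamples | $n^{-1/4}$ | $n^2$ |
| ERM, uniform sampling | $n^{-1/p}$ | $n^{2-2/p}$ |
| ERM, best scheme | $n^{-p/(4p-4)}$ | $n^{2-2/p}$ |
| Best algorithm | $n^{-1/4-1/(2p)}$ | $n^{2p/(p+2)}$ |

*Table 1: The Schatten $p$-norm, $2\le p\le\infty$. Every entry is both an upper and a lower bound, up to constants.*

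### 3.3 Higher Degrees

Now take $d\ge2$ independent samples of size $n$, with features in Euclidean unit balls. The score is a $d$-linear form $A(x^{(1)},\dots,x^{(d)})$ of spectral norm at most one, meaning that $|A(u_1,\dots,u_d)|\le1$ for all unit vectors. The loss may depend on the whole $d$-tuple, and is convex and $1$-Lipschitz in the score. A query returns the loss function of one tuple.

**Theorem 3** (Optimality of subsampling). *For every $d\ge2$ there is $c_d>0$ such that, for all $n,B\ge1$:*

*(i) ERM with the complete $U$-statistic on subsamples of size $m=n\wedge\lfloor B^{1/d}\rfloor$ has rate at most $4d/\sqrt m$.*

*(ii) Every $B$-term algorithm has rate at least $c_d\,(n^{-1/2}+B^{-1/(2d)})$.*

*(iii) ERM with $B$ uniformly sampled tuples has rate at least $c_d\,(1\wedge\sqrt{n/B})$.*

For this convex class, the exponent $1/(2d)$ that CBC obtain for subsampling cannot be improved by any method. Retaining the rate $n^{-1/2}$ requires a constant fraction of all $n^d$ terms.

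## 4 Application to Stochastic Gradient Descent

It remains to exhibit an algorithm attaining the rate of Theorem 2. Set $\rho=R(\sqrt B)$. Let $g_{ij}(A)=c_{ij}\,x_iy_j^\top$, where $c_{ij}\in[-1,1]$ is the right derivative of $\ell(Z_i,Z'_j;\cdot)$ at $x_i^\top Ay_j$. Starting from $A_1=0$, iterate

$$A_{s+1}=\Pi_{\mathcal A}\big(A_s-\eta\,g_{I_sJ_s}(A_s)\big),\tag{3}$$

where the pairs $(I_s,J_s)$ are independent and uniform on $[n]^2$, and $\Pi_{\mathcal A}$ is the Frobenius projection. This is the projected form of the SGD of CBC, with one term per step.

**Theorem 4** (Optimality of SGD). *With $\eta=\rho\sqrt{2/B}$, the average $\bar A$ of $A_1,\dots,A_B$ satisfies, on every problem,*
$$\mathbb E\,\mathcal E(\bar A)\le\frac8{\sqrt n}+\frac{4R(\sqrt B)}{\sqrt B}.$$

The usual analysis of SGD involves the Frobenius radius of $\mathcal A$, which may be unbounded as the dimension grows. The proof uses the product structure of the $U$-statistic to replace any competitor by one of rank $O(\sqrt B)$ in the same ball.

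We turn to mini-batches of $b^2$ terms. A *complete* mini-batch draws $b$ indices with replacement from each sample and uses all resulting pairs. An *incomplete* mini-batch draws $b^2$ independent pairs. Proposition 3 of CBC favors the second, since the variance bounds are of order $1/b$ and $1/b^2$ respectively. After preconditioning, however, both are minimax optimal over a range of batch sizes.

Let $\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $\Sigma'=n^{-1}\sum_jy_jy_j^\top$, and put $\Gamma=\Sigma+I/\rho$ and $\Gamma'=\Sigma'+I/\rho$. With $g_s$ the average of the $g_{ij}(A_s)$ over a fresh mini-batch, iterate from $A_1=0$

$$A_{s+1}=\Pi^\sharp_{\mathcal A}\big(A_s-\eta\,\Gamma^{-1}g_s\Gamma'^{-1}\big),\tag{4}$$

where $\Pi^\sharp_{\mathcal A}$ is the projection for the norm $\|A\|_\sharp^2={\rm tr}(\Gamma A\Gamma'A^\top)$. Two-sided preconditioners of this kind appear in Martens and Grosse (2015) and Gupta et al. (2018).

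**Proposition 2.** *Let $B=Tb^2$ and $\eta=\sqrt{5/T}\,/(1+\rho/b)$. For both kinds of mini-batch, the average $\bar A$ of the first $T$ iterates of (4) satisfies*
$$\mathbb E\,\mathcal E(\bar A)\le\frac8{\sqrt n}+\frac3{\sqrt T}+\frac{5\rho}{\sqrt B}.$$
*In particular, both attain the minimax rate whenever $b\le\rho$.*

For the spectral norm, this allows complete mini-batches of about $\sqrt B$ terms each.

## 5 Conclusion

For bilinear similarity learning, the rank profile of the constraint determines how many terms of a $U$-statistic are needed. The linear budget of CBC extends to the norms that dominate a multiple of the Frobenius norm, and to no others. For Schatten norms with $2<p<\infty$, SGD needs polynomially fewer terms than ERM under any data-independent scheme. For the spectral norm, nothing improves on subsampling.

These are worst-case statements over dimensions and losses, and the hard problems use labels attached to pairs. As in CBC, cost is measured by the number of terms, so projections and other linear algebra are not counted. We have not optimized constants.

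## Appendix A. Proof of Proposition 1

We use the following consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), each of which costs a factor $2$.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be independent, let $u_i=u(\zeta_i)$ be vectors of Euclidean norm at most one, and let $\alpha_i\ge0$. Let $f(\zeta,\cdot)$ be $1$-Lipschitz and vanish at $0$, and put $f_i(v)=f(\zeta_i,\langle u_i,v\rangle)$. For any bounded set $\mathcal V$ and independent uniform signs $\varepsilon_i$,*
$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_i\alpha_i\big(f_i(v)-\mathbb Ef_i(v)\big)\Big|\le4\,\mathbb E\sup_{v\in\mathcal V}\Big|\Big\langle\sum_i\alpha_i\varepsilon_iu_i,v\Big\rangle\Big|.$$
*If $\mathcal V$ is the Euclidean unit ball, the right side is at most $4\|\alpha\|_2$.*

Put $h_A(z)=\mathbb EH_A(z,Z')$ and write

$$L_w(A)-L(A)=\sum_i\sum_jw_{ij}\big(H_A(Z_i,Z'_j)-h_A(Z_i)\big)+\sum_ir_i\big(h_A(Z_i)-L(A)\big).$$

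Given $Z_i$, the $i$-th inner sum depends on $A$ only through $A^\top x_i$, which lies in the unit ball by (1). Lemma 1 bounds its expected absolute supremum by $4(\sum_jw_{ij}^2)^{1/2}$.

The last sum is the average over $z'$ of $\sum_ir_i(H_A(Z_i,z')-\mathbb EH_A(Z,z'))$. For fixed $z'$, this depends on $A$ only through $Ay(z')$. Moving the supremum inside the average and applying Lemma 1 gives $4\|r\|_2$.

Finally, let $A^*$ minimize $L$ and let $\widehat A$ minimize $L_w$. Then

$$\mathcal E(\widehat A)\le\sup_{\mathcal A}|L_w-L|+L_w(A^*)-L(A^*),\tag{5}$$

and the last difference has mean zero. This remains true for random weights independent of the data. $\square$

## Appendix B. Proof of Theorem 1

### Assertion (ii)

Let $L_m$ be the complete statistic on the first $m$ observations of each sample. Given the data, the $B$ sampled terms are i.i.d. with mean $L_m$. The matrix $G=\sum_{s\le B}\varepsilon_sx_{I_s}y_{J_s}^\top$ has rank at most $m\wedge B$, and $\mathbb E\|G\|_F\le\sqrt B$. Lemma 1 and (2) give

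$$\mathbb E\sup_{\mathcal A}|L_w-L_m|\le\frac{4R(m\wedge B)}{\sqrt B}.$$

Proposition 1 applied to $L_m$, together with (5), completes the proof.

### Assertion (i)

We need to reduce the spectral norm of a random matrix while controlling the change in each entry. The next lemma does so by the leave-one-row-out argument familiar from random matrix theory.

**Lemma 2.** *Let $Y$ be a matrix whose entries have deterministic moduli $|Y_{aj}|\le h_a$ and independent uniform signs. For $\lambda>0$, put $Y'=Y(I+Y^\top Y/\lambda^2)^{-1}$. Then $\|Y'\|_{\rm op}\le\lambda/2$, and for every $(a,j)$,*
$$\mathbb E|Y'_{aj}-Y_{aj}|\le\frac{h_a}\lambda\big(\|Y_{a\cdot}\|_2+\|Y_{\cdot j}\|_2\big).$$

*Proof.* Each singular value $s$ of $Y$ becomes $s/(1+s^2/\lambda^2)\le\lambda/2$.

Let $v^\top$ be row $a$ of $Y$, let $Y_-$ consist of the other rows, and put $C=(I+Y_-^\top Y_-/\lambda^2)^{-1}$. By the Sherman–Morrison formula, row $a$ of $Y'$ is $\beta v^\top C$, where $\beta=(1+v^\top Cv/\lambda^2)^{-1}\in(0,1]$. Hence

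$$Y'_{aj}-Y_{aj}=-(1-\beta)v_j-\beta\,v^\top(I-C)e_j .$$

For the first term, $|v_j|\le h_a$ and $1-\beta\le1\wedge(\|v\|_2^2/\lambda^2)\le\|v\|_2/\lambda$.

For the second, $v$ is independent of $C$ and has independent centered coordinates. Moreover $(I-C)^2\preceq I-C\preceq Y_-^\top Y_-/\lambda^2$. Therefore

$$\mathbb E\big[(v^\top(I-C)e_j)^2\mid C\big]\le h_a^2\|(I-C)e_j\|_2^2\le h_a^2\|Y_{\cdot j}\|_2^2/\lambda^2.\qquad\square$$

We now construct one problem for each term of the lower bound. Both depend on the scheme only through its spread $m$.

**Step 1: the term $m^{-1/2}$.** Take $q=1$ and $x=y=1$, so that $\mathcal A=[-1,1]$. Let $Z,Z'$ be uniform signs, and set

$$\ell(z,z';t)=(z+z'+\delta)\,t/3,\qquad\delta=(2m)^{-1/2}.$$

Then $L(A)=\delta A/3$ and $L_w(A)=(V+\delta)A/3$, where $V=\sum_ir_iZ_i+\sum_jr'_jZ'_j$.

Fix $w$ with $m(w)\le m$. The variable $V$ is symmetric, with $\mathbb EV^2\ge4\delta^2$ and $\mathbb EV^4\le3(\mathbb EV^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(V<-\delta)\ge3/32$. On this event $\widehat A=1$, and the excess risk is $2\delta/3$. Since $\mathbb P(m(w)\le m)\ge1/2$, we obtain $\mathbb E\,\mathcal E(\widehat A)\ge\delta/32$.

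Put $\alpha=1/256$, $k=\lceil m\rceil$ and $R=R(k)$. If $R^2<2B/(\alpha^2m)$, then $R/\sqrt B$ is at most a constant multiple of $m^{-1/2}$ and we are done. From now on, assume

$$R^2\ge\frac{2B}{\alpha^2m}.\tag{6}$$

**Step 2: a problem in which overfitting is costly.** Choose positive numbers $\sigma_a$, at most $k$ of them, with $\|{\rm diag}(\sigma)\|\le1$ and $\sum_a\sigma_a^2=R^2$. The numbers $p_a=\sigma_a^2/R^2$ form a probability vector, and $p_a\le R^{-2}$ by (1).

Let $M=4n^2$. Define $Z=(\tau,\xi,a,I)$ and $Z'=(\tau',\xi',J,s)$, with all components independent, as follows:

- $\tau,\tau'$ are uniform on $\{0,1\}$, and $\xi,\xi'$ are uniform signs;
- the *type* $a$ has law $p$;
- $I,J$ are uniform on $[M]$, and $s$ is uniform on $\{-1,1\}^M$.

In $\mathbb R^{M+1}$, with basis $e_0,\dots,e_M$, set

$$x=\frac{e_0+\tau\xi e_a}{\sqrt2},\qquad y=\frac{e_0+\tau'\xi'e_J}{\sqrt2},\qquad
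\ell(Z,Z';t)=\begin{cases}t/4&\text{if }\tau=\tau'=0,\\(-t)_+&\text{if }\tau=\tau'=1\text{ and }s_I=1,\\0&\text{otherwise.}\end{cases}$$

Write $\theta=A_{00}/2$. The score equals $\theta$ when $\tau=\tau'=0$, and its average over $\xi,\xi'$ is always $\theta$. Jensen's inequality gives

$$L(A)\ge\frac\theta{16}+\frac{(-\theta)_+}8=\frac{|\theta|}{16}.$$

Since $L(0)=0$, the minimal risk is zero. Also $L_w(A)\ge-|\theta|/4$, because only the first case of the loss can be negative. Every empirical minimizer therefore satisfies

$$\mathcal E(\widehat A)\ge-\tfrac14\min_{\mathcal A}L_w\ge0.\tag{7}$$

It remains to find a matrix with sufficiently negative empirical risk.

**Step 3: most of the weight lies on separately adjustable pairs.** Condition on $w$ and on the indices $I_1,\dots,I_n,J_1,\dots,J_n$. Suppose that $m(w)\ge m$, that the $I_i$ are distinct, and that the $J_j$ are distinct. This event has probability at least $\frac12\cdot\frac34$. Expectations are conditional until the last line of the proof.

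Let $\varepsilon_{ij}$ be coordinate $I_i$ of the vector $s$ carried by $Z'_j$. The $\varepsilon_{ij}$ are independent uniform signs, independent of the types and of all the $\tau,\tau',\xi,\xi'$. We also have

$$\|r\|_2^2+\|r'\|_2^2\le2/m\le4/k.\tag{8}$$

Put $\kappa=\alpha/B$, and call $(i,j)$ *heavy* if $w_{ij}\ge\kappa$. Call it *good* if it is heavy and no other heavy pair $(i',j)$ has $a_{i'}=a_i$.

The pairs that are not heavy have total weight at most $\alpha$. Column $j$ contains at most $r'_j/\kappa$ heavy pairs, and two given rows have the same type with probability $\sum_ap_a^2\le R^{-2}$. By (6) and (8),

$$\mathbb E\sum_{(i,j)\text{ not good}}w_{ij}\le\alpha+\frac{\|r'\|_2^2}{\kappa R^2}\le2\alpha.\tag{9}$$

Let $h_a=\sqrt{\kappa/p_a}$. Define a matrix $Y$, with rows indexed by types and columns by $[n]$, by

$$Y_{a_ij}=h_{a_i}\varepsilon_{ij}\xi_i\xi'_j\quad\text{for every good pair }(i,j),$$

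all other entries being zero. Different good pairs fill different entries. Hence, given the types, $Y$ satisfies the assumptions of Lemma 2.

Put $\mu_a=\sum_ir_i\mathbb I\{a_i=a\}$. Since $\kappa\le w_{ij}$ on good pairs,

$$\|Y_{a\cdot}\|_2^2\le\mu_a/p_a,\qquad\|Y_{\cdot j}\|_2^2\le\sum_iw_{ij}/p_{a_i}.$$

Now $\mathbb E\mu_a^2\le p_a^2+p_a\|r\|_2^2$ and $\mathbb E[1/p_{a_i}]\le k$. With (8), this gives

$$\mathbb E\sum_ir_i\|Y_{a_i\cdot}\|_2^2\le\sum_a\frac{\mathbb E\mu_a^2}{p_a}\le5,\qquad
\mathbb E\sum_jr'_j\|Y_{\cdot j}\|_2^2\le k\|r'\|_2^2\le4 .$$

Apply Lemma 2 with $\lambda=320$, and then the Cauchy–Schwarz inequality:

$$\mathbb E\sum_{i,j}w_{ij}\frac{|Y'_{a_ij}-Y_{a_ij}|}{h_{a_i}}\le\frac{\sqrt5+2}{\lambda}\le\frac1{64}.\tag{10}$$

**Step 4: the overfitting matrix.** Put $u=R\sqrt\kappa/(2\lambda)$. Since $R^2\le k\le B$, we have $u\le1/4$. Define

$$\widetilde A=-2u\,e_0e_0^\top+\frac1\lambda\sum_{a,j}\sigma_aY'_{aj}\,e_ae_{J_j}^\top .$$

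The second summand has the same nonzero singular values as $\lambda^{-1}{\rm diag}(\sigma)Y'$. Its norm is at most $1/2$ by (1) and Lemma 2, so $\widetilde A\in\mathcal A$.

A pair with $\tau_i=\tau'_j=0$ has loss $-u/4$, and such pairs have expected weight $1/4$. Since $\sigma_ah_a=2\lambda u$, a pair with $\tau_i=\tau'_j=1$ has score

$$-u+u\,\xi_i\xi'_j\,Y'_{a_ij}/h_{a_i}.$$

With $Y$ in place of $Y'$, this expression would vanish for good pairs with $\varepsilon_{ij}=1$, and would always be at least $-2u$. Pairs with $\varepsilon_{ij}=-1$ incur no loss. The loss of any pair with $\tau_i=\tau'_j=1$ is therefore at most

$$2u\,\mathbb I\{(i,j)\text{ not good}\}+u\,|Y'_{a_ij}-Y_{a_ij}|/h_{a_i}.$$

By (9) and (10),

$$\mathbb EL_w(\widetilde A)\le-\frac u{16}+4\alpha u+\frac u{64}=-\frac u{32}.$$

Using (7) and removing the conditioning, $\mathbb E\,\mathcal E(\widehat A)\ge\frac38\cdot\frac u{128}$, which is a universal multiple of $R(m)/\sqrt B$. $\square$

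## Appendix C. Proof of Corollary 1

For uniform sampling, $\mathbb E\|r\|_2^2=\mathbb E\|r'\|_2^2\le1/n+1/B$. Thus $\mathbb E[1/m(w)]\le2/(n\wedge B)$, and Markov's inequality shows that the spread satisfies $m\ge(n\wedge B)/4$. By (2), $R(m)\ge R(n\wedge B)/2$. Since also $m\le n$, Theorem 1(i) gives the lower bound in (i). Theorem 1(ii) with $m=n$ gives the upper bound.

Assertion (ii) follows from both parts of Theorem 1, after rounding the spread up to an integer.

For (iii), a $D$-regular graph on $m+m$ observations has $B=mD$ edges and spread $m\ge D$. Theorem 1(i) gives the lower bound $c/\sqrt D$. Proposition 1 gives the upper bound $4/\sqrt D+4/\sqrt m\le8/\sqrt D$. $\square$

## Appendix D. Proof of Theorem 2

The upper bound is Theorem 4. For the lower bound we start with a standard estimate.

**Lemma 3.** *Let $E$ be an array of independent uniform signs indexed by $[k]^d$, viewed as a $d$-linear form. With probability at least $1/2$, its spectral norm is at most $C_d\sqrt k$, where $C_d=4\sqrt{d\log(1+4d)}$.*

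*Proof.* The unit sphere has a $1/(2d)$-net with at most $(1+4d)^k$ points. By multilinearity, the spectral norm is at most twice the maximum of $|E(u_1,\dots,u_d)|$ over net points. By Hoeffding's inequality, this maximum exceeds $t$ with probability at most $2(1+4d)^{dk}e^{-t^2/2}$. Take $t=C_d\sqrt k/2$. $\square$

We use the losses $\max(-St,-\gamma)$, where $S$ is a sign and $\gamma\ge0$. If $\bar t$ denotes $t$ clipped to $[-\gamma,\gamma]$, then

$$\max(-St,-\gamma)\ge-S\bar t,\quad\text{with equality when }|t|\le\gamma.\tag{11}$$

**The term $n^{-1/2}$.** Take $q=1$ and $x=y=1$. Let $Z$ be a sign with mean $\pm\delta$, where $\delta=1/(4\sqrt n)$, and use the hinge loss $\max(-Zt,-1)$. By (11), an output with clipped value $\bar t$ has excess risk at least $\delta(1\mp\bar t)$.

The Kullback–Leibler divergence between the two laws of the sample is $n\delta\log\frac{1+\delta}{1-\delta}\le1/6$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E_+\bar t-\mathbb E_-\bar t\le1$, and one of the two expected excess risks is at least $\delta/2$.

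**The term $R(\sqrt B)/\sqrt B$.** Let $k=\lceil8\sqrt B\rceil$ and $R=R(k)$. Choose $\sigma\in\mathbb R_+^k$ with $\|{\rm diag}(\sigma)\|\le1$ and $\|\sigma\|_2=R$. Put

$$n_a=\lceil k\sigma_a^2/R^2\rceil,\qquad M=\sum_an_a\le2k,\qquad\gamma_a=\frac{\sigma_a}{C_2\sqrt k}.$$

Let $Z$ be uniform on $M$ items, of which $n_a$ have type $a$ and feature $e_a\in\mathbb R^k$. Let $Z'$ be uniform on $[k]$, item $b$ having feature $e_b$. Draw independent uniform signs $S(z,b)$, and for $z$ of type $a$ set

$$\ell(z,b;t)=\max\big(-S(z,b)\,t,\,-\gamma_a\big).$$

It suffices to bound the expected excess risk from below on average over $S$. Define $G_{ab}=\sum_{z\text{ of type }a}S(z,b)$.

*The optimal risk.* Let $E_{ab}$ be the sign of $G_{ab}$, with ties broken by independent fair coins. The $E_{ab}$ are independent uniform signs, independent of the moduli $|G_{ab}|$. When $\|E\|_{\rm op}\le C_2\sqrt k$, the matrix ${\rm diag}(\gamma)E$ belongs to $\mathcal A$ by (1), and by (11) its risk is $-(Mk)^{-1}\sum_{a,b}\gamma_a|G_{ab}|$. Otherwise we use the zero matrix.

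Since $\mathbb EG_{ab}^2=n_a$ and $\mathbb EG_{ab}^4\le3n_a^2$, Hölder's inequality gives $\mathbb E|G_{ab}|\ge\sqrt{n_a/3}\ge\sqrt k\,\sigma_a/(2R)$. Lemma 3 now yields

$$\mathbb E\min_{\mathcal A}L\le-\frac1{2Mk}\sum_{a,b}\gamma_a\frac{\sqrt k\,\sigma_a}{2R}=-\frac{R}{C_2Mk}\cdot\frac k4.\tag{12}$$

*The risk of the algorithm.* Let $f$ be the output, and let $\bar t_{ab}$ be $f(e_a,e_b)$ clipped to $[-\gamma_a,\gamma_a]$. Then $\|\bar t\|_F\le R/C_2$, and (11) gives $L(f)\ge-\langle G,\bar t\rangle/(Mk)$.

Condition on the sampled items and on the internal randomness of the algorithm, which are independent of $S$. Each query reveals at most one new sign. Given the past, the unrevealed signs remain independent and uniform. Let $G^\circ$ be the part of $G$ made of the signs revealed by the end. Then $\mathbb E\langle G,\bar t\rangle=\mathbb E\langle G^\circ,\bar t\rangle$. Moreover, $G^\circ$ is a sum of $B$ martingale differences of Frobenius norm at most one, so $\mathbb E\|G^\circ\|_F^2\le B$. Consequently

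$$\mathbb EL(f)\ge-\frac R{C_2Mk}\sqrt B.\tag{13}$$

Subtracting (12) from (13), and using $8\sqrt B\le k\le9\sqrt B$ and $M\le2k$,

$$\mathbb E\Big[L(f)-\min_{\mathcal A}L\Big]\ge\frac R{8C_2M}\ge\frac{R(\sqrt B)}{144\,C_2\sqrt B}.$$

*The hinge loss.* On $\mathcal A$, the hinge loss equals $-St$, so $L(A)=-\langle G,A\rangle/(Mk)$ and (12) is unchanged. An output in $\mathcal A\subset\mathbb R^{k\times k}$ has Frobenius norm at most $R$, so (13) holds without the factor $C_2$. Taking $k=\lceil8C_2\sqrt B\rceil$ gives the same conclusion with another constant. $\square$

## Appendix E. Proof of Theorem 3

For (i), let $P_l$ be the law of sample $l$, and let $\widehat P_l$ be the empirical law of its first $m$ observations. Then

$$\bigotimes_l\widehat P_l-\bigotimes_lP_l=\sum_{l=1}^d\widehat P_1\otimes\dots\otimes\widehat P_{l-1}\otimes(\widehat P_l-P_l)\otimes P_{l+1}\otimes\dots\otimes P_d .$$

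When all arguments but the $l$-th are fixed, the score is a linear form of norm at most one in the remaining feature. By Lemma 1 and the independence of the samples, each summand contributes at most $4/\sqrt m$ to the expected uniform deviation. We conclude as in (5).

For (ii), the bound of order $n^{-1/2}$ is obtained as in Appendix D. Next, let $k=\lceil(4B)^{1/d}\rceil$, and let each sample be uniform on $e_1,\dots,e_k$. Draw an array $S$ of independent uniform signs on $[k]^d$, and use the loss $\max(-St,-\gamma)$ with $\gamma=1/(C_d\sqrt k)$.

By Lemma 3, the form $\gamma S$ is admissible with probability at least $1/2$, and its risk is $-\gamma$. The expected minimal risk is thus at most $-\gamma/2$. An algorithm learns at most $B$ of the $k^d$ signs, so by (11) its expected risk is at least $-\gamma B/k^d\ge-\gamma/4$. The difference is at least $\gamma/4$, which is of order $B^{-1/(2d)}$.

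For (iii), take a bilinear problem realizing the lower bound of Corollary 1(i) for the spectral norm. Give the other $d-2$ samples a constant unit feature $e$, and let the loss ignore them. The map $A\mapsto A(\cdot,\cdot,e,\dots,e)$ sends the admissible forms onto the spectral unit ball of matrices, and it preserves true and empirical risks. The first two indices of uniformly sampled tuples are uniformly sampled pairs. The lower bound of order $\sqrt{(n\wedge B)/B}$ therefore carries over. $\square$

## Appendix F. Proofs of Theorem 4 and Proposition 2

**Lemma 4** (Low-rank competitor). *Let $x,y$ be independent random vectors in the unit ball. For every $A\in\mathcal A$ and every integer $k\ge1$, there is $A^\circ\in\mathcal A$ of rank at most $2k$ such that*
$$\Big(\mathbb E\big(x^\top(A-A^\circ)y\big)^2\Big)^{1/2}\le\frac{2R(k)}k .$$

*Proof.* Let $P$ and $P'$ be the orthogonal projections onto the spans of $k\wedge q$ leading eigenvectors of $\Sigma=\mathbb Exx^\top$ and $\Sigma'=\mathbb Eyy^\top$. Put $Q=I-P$ and $Q'=I-P'$. Let $U$ be the orthogonal projection onto ${\rm range}(P)+{\rm range}(AP')$, and $U'$ the one onto ${\rm range}(P')+{\rm range}(A^\top P)$.

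Set $A^\circ=UAU'$. It has rank at most $2k$ and belongs to $\mathcal A$ by (1). By construction, $PA^\circ=PA$ and $A^\circ P'=AP'$. Hence $\Delta=A-A^\circ$ satisfies $\Delta=Q\Delta Q'$, and independence gives

$$\mathbb E(x^\top\Delta y)^2={\rm tr}\big((Q\Sigma Q)\,\Delta\,(Q'\Sigma'Q')\,\Delta^\top\big).$$

Since ${\rm tr}\,\Sigma\le1$, the eigenvalues of $kQ\Sigma Q$ lie in $[0,1]$ and have sum at most $k$. This matrix is therefore a convex combination of orthogonal projections of rank at most $k$, and so is $kQ'\Sigma'Q'$. For two such projections $V$ and $V'$,

$${\rm tr}(V\Delta V'\Delta^\top)=\|V\Delta V'\|_F^2\le4R(k)^2,$$

because $\|\Delta\|\le2$. Averaging and dividing by $k^2$ proves the lemma. $\square$

Condition on the data. Apply Lemma 4 to a minimizer $A^*$ of $L$, with $k=\lceil\sqrt B\rceil$ and the empirical laws of the features. The Lipschitz property and (2) give

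$$L_n(A^\circ)\le L_n(A^*)+\frac{2\rho}{\sqrt B},\qquad\|A^\circ\|_F\le R(2k)\le\sqrt2\,\rho .$$

We recall the standard SGD estimate (Nemirovski et al., 2009). Run $T$ projected steps from $0$ in a Euclidean norm $|\cdot|$, along conditionally unbiased subgradients of $L_n$ for that geometry. Suppose that their squared norms have mean at most $V^2$, and that $|A^\circ|\le D$. Expanding $|A_{s+1}-A^\circ|^2$ and summing over $s$ gives

$$\mathbb EL_n(\bar A)-L_n(A^\circ)\le\frac{D^2}{2\eta T}+\frac{\eta V^2}2.$$

Take $\eta=D/(V\sqrt T)$, integrate over the data, and use Proposition 1:

$$\mathbb E\,\mathcal E(\bar A)\le\frac8{\sqrt n}+\frac{2\rho}{\sqrt B}+\frac{DV}{\sqrt T}.\tag{14}$$

**Proof of Theorem 4.** Apply (14) with the Frobenius norm, $T=B$, $D=\sqrt2\rho$ and $V=1$. $\square$

**Proof of Proposition 2.** Use the norm $\|\cdot\|_\sharp$. Since $\|A^\circ\|_{\rm op}\le1$ and $\rho\ge1$, expanding $\Gamma$ and $\Gamma'$ gives

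$$\|A^\circ\|_\sharp^2\le1+\frac2\rho+\frac{\|A^\circ\|_F^2}{\rho^2}\le5 .$$

Put $u_i=\Gamma^{-1/2}x_i$ and $v_j=\Gamma'^{-1/2}y_j$. Their squared norms are at most $\rho$, and their empirical second-moment matrices are bounded by the identity. Fix the current iterate and set $\phi_{ij}=c_{ij}u_iv_j^\top$. The $\sharp$-norm of the step direction is the Frobenius norm of the mini-batch average $\bar\phi$ of the $\phi_{ij}$.

Let $I,J$ be independent uniform indices. Testing against matrices of unit Frobenius norm, and against unit vectors, the Cauchy–Schwarz inequality gives $\|\mathbb E\phi_{IJ}\|_F\le1$, $\|\mathbb Ec_{iJ}v_J\|_2\le1$ and $\|\mathbb Ec_{Ij}u_I\|_2\le1$. Hence

$$\|\mathbb E\phi_{IJ}\|_F^2\le1,\qquad\|\mathbb E\phi_{iJ}\|_F^2\le\rho,\qquad\|\mathbb E\phi_{Ij}\|_F^2\le\rho,\qquad\|\phi_{ij}\|_F^2\le\rho^2 .$$

For a complete mini-batch, expand $\|\bar\phi\|_F^2$ and group pairs of terms according to whether they share no draw, one draw or both. This gives

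$$\mathbb E\|\bar\phi\|_F^2\le1+\frac{2\rho}b+\frac{\rho^2}{b^2}.$$

For an incomplete mini-batch, the same bound holds without the middle term. In both cases (14) applies with $D=\sqrt5$ and $V=1+\rho/b$. Since $b\sqrt T=\sqrt B$, the stated bound follows. If $b\le\rho$, then $T^{-1/2}\le\rho/\sqrt B$, which gives the last assertion. $\square$
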